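\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\pagestyle{plain}

\title{The Systematic-Length of Linear MSR Codes with Sub-Packetization $r^m$, for Fixed $m$ and Large $r$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider a linear minimum storage regenerating (MSR) code with $r$ parity nodes and $l$ symbols per node, in which each of the $k$ systematic nodes is optimally repaired from all other nodes. We prove that for every $m$ there is an $r_0(m)$ such that the following holds over every field. If $r\ge r_0(m)$ and $l\le r^m$, then $k\le(r+1)m$ when the repair subspaces are independent of the helper, and $k\le(r+1)m+1$ in general. For $l=r^m$ and large fields, the construction of Wang, Tamo and Bruck attains the first bound exactly. We also show that $k\ge mr$ forces $l\ge(1-o(1))r^m$ for fixed $m$ and $r\to\infty$. The case of fixed $r$ and growing $l$ is not covered.
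\end{abstract}

\section{INTRODUCTION}

A distributed storage system must rebuild failed nodes with little network traffic. Codes that minimize this traffic split each node into many symbols. We ask how many data nodes a given number of symbols can support.

\subsection{Minimum Storage Regenerating Codes}

Regenerating codes were introduced by Dimakis et al.\ \cite{D}. An $\{n=k+r,k,l\}$ MDS array code stores $l$ field elements on each of $n$ nodes, and any $k$ nodes determine the data. Repairing one node from all the others costs at least $(n-1)l/r$ symbols. A linear code is a \emph{systematic-repair MSR code} if each systematic node has a linear repair scheme that downloads $l/r$ symbols from every other node. The number $l$ is the \emph{sub-packetization} and $k$ is the \emph{systematic-length}.

The code has \emph{independent repair subspaces} if all helpers of a given node apply the same linear map to their contents. This can always be arranged at the cost of one systematic node \cite{TWB}. The bounds in the next subsection are stated for such codes.

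\subsection{Existing Upper Bounds on Systematic-Length}

Tamo, Wang and Bruck \cite{TWB} proved $k\le l\binom{l}{l/r}$, and showed that optimal-access codes satisfy $k\le r\log_rl$. Goparaju, Tamo and Calderbank \cite{GTC} used linearly independent products of encoding matrices to obtain $k\le2\lambda\log_2l$, where $\lambda\le\lfloor\log_{r/(r-1)}l\rfloor+1$. Huang, Parampalli and Xian \cite{HPX} improved this to $k\le2\lambda\log_rl$. They also proved $k\le(l^2-1)/(r-1)$, which is tight for $l=r$.

The best published general bound that we know of is due to Alrabiah and Guruswami \cite{AG}. By estimating the dimension of the space of maps that preserve the repair subspaces, they showed
\[
k\le\frac{2\ln l}{\ln\frac{r^2}{r^2-r+1}}.
\]
In the other direction, Wang, Tamo and Bruck \cite{WTB} constructed codes with $l=r^m$ and $k=(r+1)m$ over all sufficiently large fields. Alrabiah and Guruswami conjectured that $k\le(r+1)\log_rl+O(1)$ always holds. Ihringer \cite{I} proved the exact bound $k\le6$ for $(r,l)=(2,4)$.

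\subsection{Our Contribution}

We show that the construction of \cite{WTB} is optimal for every $m$, once $r$ is large in terms of $m$. For $r\ge r_0(m)$ and independent repair subspaces,
\[
l\le r^m\quad\Longrightarrow\quad k\le(r+1)m
\]
(Theorem~\ref{main}). This proves the conjecture for $l=r^m$ and $r\ge r_0(m)$. The threshold given by the proof is very large, and we do not optimize it. We also prove that $k\ge mr$ forces $l\ge(1-o(1))r^m$ for fixed $m$ (Theorem~\ref{constant}).

\begin{example}
Let $l=r^2$ with $r$ large. The bounds of \cite{HPX} and \cite{AG} are about $8r\ln r$ and $4r\ln r$. Our bound is $2r+2$, and it is attained.
\end{example}

\begin{table}[ht]
\centering
\caption{Systematic-length with independent repair subspaces.}
\begin{tabular}{|l|l|l|}\hline
Source & Result & Range\\\hline
\cite{GTC} & $k\le2\lambda\log_2l$ & all $r,l$\\
\cite{HPX} & $k\le2\lambda\log_rl$ & all $r,l$\\
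\cite{AG} & $k=O(r\ln l)$ & all $r,l$\\
\cite{WTB} & $k=(r+1)\log_rl$ is attained & $l=r^m$, large fields\\
This paper & $k\le(r+1)\log_rl$ & $l=r^m$, $r\ge r_0(m)$\\\hline
\end{tabular}
\end{table}

The proof deletes a small random set of indices and estimates the dimension of the space of maps that preserve the remaining repair subspaces. The use of this space comes from \cite{AG}, and the use of products of encoding matrices comes from \cite{GTC,HPX}. We bound the dimension from above through Harder--Narasimhan filtrations. We bound it from below through linear functionals that vanish on most repair subspaces. The two estimates are accurate enough to conflict when $k=(r+1)m+1$.

\subsection{Organization}

Section 2 gives the setting and the basic properties of subspaces. Section 3 proves the two estimates and the theorems. Section 4 concludes. One probability calculation is in the Appendix.

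\section{PRELIMINARIES}

\subsection{System Setting}

The systematic nodes store $W_1,\dots,W_k\in\mathbb F^l$. Parity node $u\in[r]$ stores $\sum_i\mathbf C_{u,i}W_i$, where the matrices $\mathbf C_{u,i}$ are invertible. With independent repair subspaces, each helper of node $i$ multiplies its contents by the same $\frac lr\times l$ matrix $\mathbf S_i$. By \cite[Theorem 2]{TWB}, a linear systematic-repair MSR code with parameters $\{k+r,k,l\}$ yields one with parameters $\{k-1+r,k-1,l\}$ and independent repair subspaces. As in \cite{TWB,HPX}, such codes are normalized so that $\mathbf C_{1,i}=\mathbf I$.

\subsection{Interference Alignment}

Put $V=\mathbb F^l$. Let $H_i$ be the row space of $\mathbf S_i$, and let $\Phi_{i,u}$ be the map $v\mapsto v\mathbf C_{u,i}$. We write maps on the left. The conditions for optimal repair \cite{TWB,HPX} are $\dim H_i=l/r$, $\Phi_{i,1}=\mathrm{id}$, and
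\begin{equation}\label{ia}
\Phi_{i,u}H_j\subseteq H_j\quad(j\ne i),\qquad V=\bigoplus_{u=1}^r\Phi_{i,u}H_i .
\end{equation}
We use no other property of the code. Let $\cL_i$ be the span of $\Phi_{i,1},\dots,\Phi_{i,r}$.

\begin{note}\label{standing}
Until Section~\ref{final}, and in the Appendix, we assume
\[
m\ge2\text{ is fixed},\qquad r\text{ is large},\qquad l\le r^m,\qquad mr-1\le k\le(r+1)m+1 .
\]
Implied constants and thresholds depend only on $m$ and on exponents declared fixed. In particular, they do not depend on the field. A product of spaces means the span of the products, and $\cX|_U$ is the space of restrictions to $U$ of the maps in $\cX$. We write $I+i$ for $I\cup\{i\}$ and $I-i$ for $I\setminus\{i\}$. A $j$-set is a $j$-element subset of $[k]$. An \emph{$x$-random} set contains each index independently with probability $x$.
\end{note}

\subsection{Extended Properties of Subspaces}

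For $T\subseteq[k]$, a \emph{$T$-system} is a finite-dimensional space $N$ with subspaces $N_i$ for $i\in T$. Subspaces and quotients inherit this structure by intersection and image. The \emph{slope} of $N\ne0$ is $\sum_{i\in T}\dim N_i/\dim N$. Its numerator is additive along filtrations.

A system is \emph{semistable} if no nonzero subspace has larger slope. Equivalently, no nonzero quotient has smaller slope. Repeatedly taking the largest subspace of maximal slope and passing to the quotient gives the \emph{Harder--Narasimhan (HN) filtration}. Its factors are semistable and their slopes decrease. This construction is standard; see \cite{Hu}, and \cite{R} for linear codes. If $N$ is semistable and the $N_i$ do not span it, then its slope is $0$. Hence a semistable system has slope $0$ or at least $1$.

Let $\Hom_T(N,V)$ be the space of linear maps $X:N\to V$ with $XN_i\subseteq H_i$ for all $i\in T$. Let $\Lambda$ be the piecewise linear function with $\Lambda(h)=r^h$ at the integers $h\ge0$. It is increasing and convex.

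\begin{lemma}\label{hom}
If $N$ is a semistable $T$-system of slope $\nu$, then
\[
\dim\Hom_T(N,V)\le l\dim N/\Lambda(\nu).
\]
\end{lemma}

\begin{proof}
Put $\rho(U)=\dim\Hom_T(N,V)|_U$. Choose a proper subspace $F$ maximizing $\theta=(\rho(N)-\rho(F))/\dim(N/F)$. Then $\theta\ge\rho(N)/\dim N$, and $\rho(U)-\rho(F)\ge\theta\dim(U/F)$ for all $U\supseteq F$. Replace $N$ by $N/F$, whose slope is at least $\nu$. The maps vanishing on $F$ give a space $\cX_0\subseteq\Hom_T(N,V)$ with $\dim\cX_0|_U\ge\theta\dim U$ for all $U$. It suffices to prove $\theta\Lambda(\nu)\le l$.

Relabel $T$ as $[q]$. Put $\cX_j=\cL_j\cX_{j-1}$ and $\rho_j(U)=\dim\cX_j|_U$. Each $\rho_j$ is submodular. The maps in $\cX_{j-1}$ send $N_j$ into $H_j$, so (\ref{ia}) gives $\rho_j(U\cap N_j)=r\rho_{j-1}(U\cap N_j)$. The kernel of restriction from $U$ to $U\cap N_j$ can only grow when $\cX_{j-1}$ is enlarged to $\cX_j$. Therefore
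\begin{equation}\label{growth}
\rho_j(U)\ge\rho_{j-1}(U)+(r-1)\rho_{j-1}(U\cap N_j).
\end{equation}

Define chains $N=F^j_0\supseteq F^j_1\supseteq\cdots$ by
\[
F^q_a=0,\qquad F^{j-1}_a=F^j_a+(F^j_{a-1}\cap N_j)\qquad(a\ge1).
\]
Let $c_0=1$ and $c_a=r^a-r^{a-1}$ for $a\ge1$. Put $\Gamma_j=\sum_ac_a\rho_j(F^j_a)$. For fixed $j$, write $x_a=\rho_{j-1}(F^j_a\cap N_j)$. Submodularity gives
\[
\rho_{j-1}(F^{j-1}_a)\le\rho_{j-1}(F^j_a)+x_{a-1}-x_a\qquad(a\ge1).
\]
Since $\sum_{a\ge1}c_a(x_{a-1}-x_a)=(r-1)\sum_{a\ge0}c_ax_a$, inequality (\ref{growth}) yields $\Gamma_{j-1}\le\Gamma_j$. Thus $\Gamma_0\le\Gamma_q\le l\dim N$.

Passing from $j$ to $j-1$ increases $\sum_{a\ge1}\dim F^j_a$ by $\dim N_j$. Take a basis adapted to the chain $(F^0_a)$, and let $h(v)$ be the largest $a$ with $v\in F^0_a$. The average of $h$ over the basis is the slope of $N$. By convexity, $\Gamma_0\ge\theta\sum_vr^{h(v)}\ge\theta\Lambda(\nu)\dim N$.\qed
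\end{proof}

\paragraph{The deletion process.}
Let $N$ be a semistable $[k]$-system and let $t\le k/2$. Delete $t$ distinct uniformly random indices one at a time, and call the deleted set $S$. After each deletion, replace every current factor by its HN factors for the remaining indices. Follow one factor, choosing among its successors with probability proportional to dimension. Let $\nu_0,\dots,\nu_t$ be the slopes encountered, and call $d_j=\nu_{j-1}-\nu_j$ the \emph{drops}.

The first HN factor is a subspace and the last is a quotient. Deleting one index lowers the slope of any system by between $0$ and $1$. Semistability and additivity therefore give
\begin{equation}\label{drops}
0\le d_j\le1,\qquad\E[d_j\mid\text{past}]=\frac{\nu_{j-1}}{k-j+1}.
\end{equation}
If $\nu_0$ and $b$ are bounded, Markov's inequality and a union bound over the times give
\begin{equation}\label{markov}
\Pr[\text{some $b$ distinct drops are at least $x_1,\dots,x_b$}]=O\Big(\prod_{a=1}^b\frac t{rx_a}\Big).
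\end{equation}
The dimension of $\Hom_T(\cdot,V)$ is subadditive along filtrations. So Lemma~\ref{hom} gives
\begin{equation}\label{homexp}
\E\dim\Hom_{[k]\setminus S}(N,V)\le l\dim N\cdot\E[1/\Lambda(\nu_t)].
\end{equation}

\section{THE SYSTEMATIC-LENGTH UPPER BOUND}

\subsection{An Upper Estimate for the Space of Maps}

We first show that deleting a few indices often destroys spanning. This will rule out subspaces whose slope is noticeably above $m$.

\begin{lemma}\label{span}
Fix $0<\alpha\le1/2$. There are $c>0$ and $t=O(r^\alpha)$ such that, for every subspace $N\ne0$ of $V$ and a uniformly random $t$-set $S$,
\[
\Pr\Big[\sum_{i\notin S}(N\cap H_i)\ne N\Big]\ge c\,\frac{\dim N}l.
\]
\end{lemma}

\begin{proof}
Put $N_i=N\cap H_i$ and $q=\dim N$. For a space $\cX$ of maps $N\to V$, a subspace $U\subseteq N$ and $y>0$, define
\[
G(\cX,U,y)=\min_{\cY\subseteq\cX}\big(\dim\cY U+y\dim(\cX/\cY)\big).
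\]
Then $G\le\min(l,\,y\dim\cX)$. Intersecting minimizers shows that $G$ is subadditive in $U$.

Let $B$ be an $s$-set such that $\cX N_i\subseteq H_i$ for $i\in B$, and put $\cX'=\sum_{i\in B}\cL_i\cX$. We claim that
\begin{equation}\label{batch}
G(\cX',N,y/s)\ge\frac{r-1}s\sum_{i\in B}G(\cX,N_i,y).
\end{equation}
Let $\partial_iX:N_i\to V/H_i$ be the map induced by $X$. The operation $\partial_i$ kills $\cL_j\cX$ for $j\ne i$, so $\cX'$ maps onto $\bigoplus_{i\in B}\partial_i\cX'$. Hence every $\cY\subseteq\cX'$ satisfies
\[
\dim(\cX'/\cY)\ge\sum_{i\in B}\dim(\partial_i\cX'/\partial_i\cY).
\]
By (\ref{ia}) we may identify $V/H_i$ with $H_i^{r-1}$ and $\partial_i\cX'$ with $(\cX|_{N_i})^{r-1}$. Let $\cY_u$ consist of the $u$-th components of those elements of $\partial_i\cY$ whose earlier components vanish. The codimensions of the $\cY_u$ add up to that of $\partial_i\cY$, and $\dim\cY N\ge\sum_u\dim\cY_uN_i$ by triangularity. Thus
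\[
\dim\cY N+y\dim(\partial_i\cX'/\partial_i\cY)\ge(r-1)G(\cX,N_i,y).
\]
Averaging over $i\in B$ proves (\ref{batch}).

Take $s=\lceil r^\alpha\rceil$, $J=\lceil(2m+1)/\alpha\rceil$ and $t=Js$. Reveal $S$ in $J$ batches of size $s$. Start with the span $\cX_0$ of the inclusion $N\to V$, and obtain $\cX_j$ from $\cX_{j-1}$ by applying the $j$-th batch as above. Put $G_j=G(\cX_j,N,q/s^j)$. Then $G_0=q$ and $G_J\le l^2q/s^J\le q/r$.

Let $\pi$ be the probability in the statement and let $a=1/(2m)\le(r-1)/k$. Suppose that the $N_i$ outside the first $j$ batches span $N$. Then (\ref{batch}) and subadditivity show that the conditional mean of $G_{j+1}$ is at least $aG_j$. Spanning fails with probability at most $\pi$, so $\E G_{j+1}\ge a(\E G_j-l\pi)$. It follows that $q/r\ge a^Jq-l\pi$, which gives the lemma with $c=a^J/2$.\qed
\end{proof}

\begin{lemma}\label{slope}
For each fixed $\alpha\in(0,1)$, every nonzero subspace of the $[k]$-system $V$ has slope at most $m+r^{\alpha-1}$.
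\end{lemma}

\begin{proof}
Let $N$ have maximal slope $\nu_0$, and suppose $\nu_0>m$. It is semistable. Its inclusion in $V$ is nonzero, so Lemma~\ref{hom} gives $\Lambda(\nu_0)\le l^2$ and hence $\nu_0\le2m$. Put $\delta=\min(1,\nu_0-m)$.

Run the deletion process with the $t$ given by Lemma~\ref{span} for the exponent $\alpha/(2m+3)$. If the remaining subspaces do not span $N$, some final factor is not spanned and has slope $0$. That factor is followed with probability at least $1/\dim N$. Hence $\Pr[\nu_t=0]\ge c/l\ge cr^{-m}$.

If $\nu_t=0$, the $m$ largest drops are at least $1/t$ and the next is at least $\delta/t$. By (\ref{markov}), $\Pr[\nu_t=0]=O(t^{2m+2}r^{-m-1}/\delta)$. Thus $\delta=O(t^{2m+2}/r)=o(r^{\alpha-1})$.\qed
\end{proof}

The next lemma is proved in the Appendix. It says that an excess $e_0/r$ in the initial slope delays the process by about $e_0$ steps.

\begin{lemma}\label{delay}
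Fix $0<\beta\le1/(16m)$. Put $t=\lfloor r^\beta\rfloor$, $K=r^{\beta/4}$ and $\sigma=r^{-1/(4m)}$. Suppose $m-\sigma/4\le\nu_0\le m+K/r$, and let $e_0=r\max(\nu_0-m,0)$. Then, uniformly in $N$,
\[
\E\frac1{\Lambda(\nu_t)}\le\frac{m!}{(mr)^m}\left[\binom tm+(m-e_0+o(1))\binom t{m-1}\right].
\]
\end{lemma}

\begin{proposition}\label{upper}
Let $k=(r+1)m+1$, and let $t$ be as in Lemma~\ref{delay}. There is a subspace $P\subseteq V$ of codimension at most $r^{m-1/2}$ such that, for a uniformly random $t$-set $S$,
\[
\E\dim\Hom_{[k]\setminus S}(P,V)\le\Big(1-\frac{m-o(1)}t\Big)\frac{m!}{m^m}\binom tm r^m .
\]
\end{proposition}

\begin{proof}
Let the HN factors of $V$ have dimensions $q_a$ and slopes $\mu_a$. Then
\[
\sum_aq_ar(\mu_a-m)=(k-mr)l=(m+1)l,
\]
and $\mu_a\le m+K/r$ by Lemma~\ref{slope}. Let $P$ be the term of the filtration formed by the factors with $\mu_a\ge m-\sigma/4$. Its codimension is at most $4lK/(r\sigma)\le r^{m-1/2}$.

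The factors of $P$ satisfy $\sum q_a\le l$ and $\sum q_ar\max(\mu_a-m,0)\ge(m+1)l$. Apply (\ref{homexp}) and Lemma~\ref{delay} to each of them. The sum is at most
\[
\frac{l^2\,m!}{(mr)^m}\left[\binom tm-(1-o(1))\binom t{m-1}\right],
\]
and $l\le r^m$ gives the claim.\qed
\end{proof}

\subsection{Functionals of Small Support}

For $I\subseteq[k]$, let $\cF(I)$ be the space of functionals on $V$ that vanish on $H_j$ for all $j\notin I$. By (\ref{ia}),
\[
\cF(I)\cL_i\subseteq\cF(I+i).
\]
For a subspace $\cD\subseteq V^*$ and $R\subseteq[k]$, put $\wt_R(\cD)=\sum_{i\notin R}\dim\cD|_{H_i}$.

We will show that, once a small set $R$ is ignored, almost all of $V^*$ is spanned by functionals supported on $m$ indices. Four lemmas are needed. The first shortens most supports of size $m+1$.

\begin{lemma}\label{reduce}
Every $R\subseteq[k]$ is contained in a set $R'$ with $|R'|\le|R|+\lceil r^{1-1/(2m+2)}\rceil$ such that
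\[
\cF(R\cup I)\subseteq\sum_{i\in I}\cF(R'\cup(I-i))
\]
for all but $O(r^{m+1/2})$ of the $(m+1)$-sets $I$. We call the remaining sets \emph{exceptional}.
\end{lemma}

\begin{proof}
Let $s=\lceil r^{1-1/(2m+2)}\rceil$. Choose a random $s$-set $Y$ and a random $(m+1)$-set $I$ disjoint from it. Given $Y\cup I$, consider the spaces $\cF(R\cup I')$ for its $(m+1)$-subsets $I'$. At most $l$ of them are not contained in the sum of the others. Each $I'\ne I$ lies in $Y\cup(I-i)$ for some $i\in I$. So the inclusion fails for $R'=R\cup Y$ with probability at most $l/\binom{s+m+1}{m+1}=O(r^{-1/2})$. Fix a $Y$ achieving this bound. For sets $I$ that meet $Y$ the inclusion is trivial.\qed
\end{proof}

\begin{lemma}\label{shorten}
Let $\cD\subseteq V^*$ have dimension $D$ and a basis of functionals $w\in\cF(R\cup I(w))$ with $|I(w)|\le m$. Suppose $\wt_R(\cD)\ge(m-\eps)D$, where $\eps\ge0$. Then, for every $x\in[0,1]$ and an $x$-random $B$,
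\[
\E\dim\big(\cD\cap\cF(R\cup B)\big)\le(x^m+\eps)D.
\]
\end{lemma}

\begin{proof}
Enlarge each $I(w)$ to size $m$. Let $Y=\cD\cap\cF(R\cup B)$, and let $b$ count the $w$ with $I(w)\subseteq B$. We can omit $\dim Y$ basis elements so that the rest span $\cD$ modulo $Y$. At least $\dim Y-b$ of the omitted elements have $I(w)\not\subseteq B$. Hence
\[
\wt_{R\cup B}(\cD)\le\sum_w|I(w)\setminus B|-(\dim Y-b).
\]
Taking expectations gives $(1-x)(m-\eps)D\le(1-x)mD-\E\dim Y+x^mD$.\qed
\end{proof}

Such an estimate yields a short spanning list that respects supports.

\begin{lemma}\label{local}
Let $r^{-1/2}\le z\le1/m$. For $B\subseteq[k]$, let $W(B)\subseteq V^*$ be a set that increases with $B$, and let $\cW(B)$ be its span. Suppose that
\[
\E\dim\cW(B)\le(x^m+O(z^{m+1}))D
\]
for every $x$ and an $x$-random $B$. Then there are a set $B_0$ of size $O(zr)$ and finite lists $E_J\subseteq W(B_0\cup J)$, indexed by the sets $J$ with $|J|\le m$, such that
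\[
\sum_J|E_J|\le(1+O(z))D,\qquad\cW(J)\subseteq\operatorname{span}\bigcup_{J'\subseteq J}E_{J'}.
\]
\end{lemma}

\begin{proof}
Take independent $z$-random sets $Y_1,\dots,Y_m$. Put $B_m=\emptyset$ and $B_{j-1}=B_j\cup Y_j$. For $|J|=j$, choose a smallest list $E_J\subseteq W(B_j\cup J)$ that spans $\cW(B_j\cup J)$ modulo $\sum_{i\in J}\cW(B_{j-1}\cup(J-i))$. By induction on $j$, the lists $E_{J'}$ with $J'\subseteq J$ span a space containing $\cW(B_j\cup J)$.

Let $j\ge1$ and condition on $B_j$. For a $j$-set $J\subseteq Y$, let $e(Y,J)$ be the dimension of $\cW(B_j\cup J)$ modulo $\sum_{i\in J}\cW(B_j\cup(Y-i))$. This last sum contains $\cW(B_j\cup J')$ for every other $j$-set $J'\subseteq Y$. Therefore $\sum_{J\subseteq Y}e(Y,J)\le\dim\cW(B_j\cup Y)$. Also $|E_J|\le e(Y_j\cup J,J)$, and $Y_j\cup J$ is distributed as $Y_j$ conditioned on containing $J$. Hence
\[
z^j\sum_{|J|=j}\E|E_J|\le\E\dim\cW(B_{j-1}).
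\]
The set $B_{m-1}$ is $z$-random, and every $B_j$ is $x$-random for some $x\le mz$. So the lists with $j=m$ contribute at most $(1+O(z))D$ in expectation. The others contribute $O(z)D$, including $|E_\emptyset|=\dim\cW(B_0)$.

By Chebyshev's inequality, $|B_0|\le2mzk$ with probability at least $1-z$. Some outcome in this event has the required total length.\qed
\end{proof}

The last lemma expresses the operators in terms of such lists. Let $R\subseteq[k]$, and let $\Omega_0,\dots,\Omega_m$ be finite lists of functionals. Suppose each member $w$ has a \emph{label} $\tau(w)\subseteq[k]$ with $|\tau(w)|\le m$ and $w\in\cF(R\cup\tau(w))$. Write $\Omega_j(J)$ for the members of $\Omega_j$ whose label contains $J$.

For $w\in\Omega_{j-1}$ and $i\notin R$, call $(w,i)$ \emph{closed} if $w\cL_i$ lies in the span of the $w'\in\Omega_j$ with $\tau(w')\subseteq\tau(w)+i$. For a closed pair, fix expansions
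\[
w\Phi_{i,u}=\sum_{w'}A_{j,i,u}(w,w')\,w'
\]
that use only such $w'$. For other pairs, set the row $A_{j,i,u}(w,\cdot)$ to zero. This defines matrices $A_{j,i,u}:\mathbb F^{\Omega_j}\to\mathbb F^{\Omega_{j-1}}$. For $I=\{i_1<\dots<i_m\}$ disjoint from $R$ and $\mathbf u\in[r]^m$, put
\[
A_{I,\mathbf u}=A_{1,i_1,u_1}\cdots A_{m,i_m,u_m}.
\]

\begin{lemma}\label{lift}
Let $1/r\le\eps=o(1)$, $D>0$ and $|R|=O(\eps r)$. Suppose that each $\Omega_j$ has at most $(1+O(\eps))D$ members and spans dimension at least $D$. Suppose also that only $O(\eps rD)$ pairs are not closed. Then, with $I$ ranging over the $m$-sets disjoint from $R$:
\begin{enumerate}
\item[(a)] there are $\Delta_I\ge0$ with $\sum_I\Delta_I=O(\eps r^mD)$ such that every subspace $Y\subseteq\mathbb F^{\Omega_m(I)}$ satisfies $\dim\sum_{\mathbf u}A_{I,\mathbf u}Y\ge r^m\dim Y-\Delta_I$;
\item[(b)] at least $(1-O(\eps))r^m$ different sets $I$ occur as labels in $\Omega_m$.
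\end{enumerate}
\end{lemma}

\begin{proof}
For $i\notin R$, consider the map
\[
(\mathbb F^{\Omega_j(\{i\})})^r\to\mathbb F^{\Omega_{j-1}},\qquad(x_u)_u\mapsto\sum_uA_{j,i,u}x_u ,
\]
and let $\kappa_{j,i}$ be the dimension of its kernel. Write any $v\in V$ as $\sum_u\Phi_{i,u}h_u$ with $h_u\in H_i$. The vector $x_u=(w'(h_u))_{w'\in\Omega_j}$ is supported on $\Omega_j(\{i\})$. The image of $(x_u)_u$ has coordinate $w(v)$ at every $w$ for which $(w,i)$ is closed. So the rank is at least $D$ minus the number of other $w$. Summing over $i$ gives
\begin{equation}\label{kernels}
0\le\sum_{i\notin R}\kappa_{j,i}\le r\sum_{w\in\Omega_j}|\tau(w)\setminus R|-(k-|R|)D+O(\eps rD)\le O(\eps rD).
\end{equation}

For $J\not\ni i$, let $\kappa_{j,i}(J)$ be the dimension of the part of the kernel supported on $\Omega_j(J+i)\times[r]$. Choose $\kappa_{j,i}$ coordinates onto which the kernel projects injectively. At least $\kappa_{j,i}(J)$ of them lie in $\Omega_j(J+i)\times[r]$. Each label contains at most $2^m$ sets $J$, so $\sum_J\kappa_{j,i}(J)\le2^m\kappa_{j,i}$.

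The matrix $A_{j,i,u}$ sends $\mathbb F^{\Omega_j(J+i)}$ into $\mathbb F^{\Omega_{j-1}(J)}$. Thus applying the $r$ matrices $A_{j,i,u}$ to a subspace of the former multiplies its dimension by $r$, with a loss of at most $\kappa_{j,i}(J)$. Doing this for $j=m,\dots,1$ gives the inequality in (a) with
\[
\Delta_I=\sum_{j=1}^mr^{j-1}\kappa_{j,i_j}(\{i_1,\dots,i_{j-1}\}).
\]
An initial segment of length $j$ belongs to at most $k^{m-j}$ sets $I$. Hence (\ref{kernels}) gives $\sum_I\Delta_I=O(\eps r^mD)$.

Inequality (\ref{kernels}) also gives $\sum_{w\in\Omega_m}|\tau(w)\setminus R|\ge(m-O(\eps))D$. Therefore $\sum_I|\Omega_m(I)|\ge(1-O(\eps))D$. By (a), each label $I$ that occurs satisfies $|\Omega_0|\ge r^m|\Omega_m(I)|-\Delta_I$. Summing over these labels proves (b).\qed
\end{proof}

\begin{proposition}\label{structure}
Put $z=r^{-1/(5(m+1)^2)}$. There are a set $R$ of size $O(zr)$, a family $\mathcal T$ of at least $(1-O(z))r^m$ distinct $m$-sets, and linearly independent functionals $w_I\in\cF(R\cup I)$ for $I\in\mathcal T$, whose span $\cD$ satisfies $\wt_R(\cD)\ge(m-O(z))r^m$.
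\end{proposition}

\begin{proof}
Put $\eps=z^{m+1}=r^{-1/(5m+5)}$ and $L=\lceil r^{1/(4m+4)}\rceil$. Lemma~\ref{span} with $N=V$ gives a set $R_0$ of size $O(\sqrt r)$ with $\cF(R_0)\ne0$. Apply Lemma~\ref{reduce} repeatedly to obtain $R_0\subseteq\dots\subseteq R_L$. Then $|R_L|\le\eps r$.

\medskip\noindent\textbf{1. Avoiding exceptional sets.}
Call an $(m+1)$-set \emph{bad} if it is exceptional at any of these $L$ steps. For $j=m,\dots,0$, call a $j$-set bad if it lies in more than $\eps k$ bad $(j+1)$-sets. The numbers $b_j$ of bad $j$-sets satisfy $\eps kb_j\le(j+1)b_{j+1}$. We have $b_{m+1}=O(Lr^{m+1/2})$, while $(\eps k)^{m+1}\ge r^{m+4/5}$. So $b_0<1$, and $\emptyset$ is not bad.

Let $\mathcal G$ consist of the sets of size at most $m$ that have no bad subset. Call $i$ a \emph{leak} of $I\in\mathcal G$ if $I+i$ has a bad subset. Each $I\in\mathcal G$ has at most $2^m\eps k$ leaks. If $i$ is not a leak of $I$, then
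\begin{equation}\label{closure}
\cF(R_{j-1}\cup I)\cL_i\subseteq\sum_{I'\subseteq I+i,\ I'\in\mathcal G}\cF(R_j\cup I').
\end{equation}

\noindent\textbf{2. A nearly invariant space.}
The spaces $\cD_j=\sum_{I\in\mathcal G}\cF(R_j\cup I)$ increase with $j$, and their dimensions lie between $1$ and $r^m$. Since $\eps L/\log r\to\infty$, some $a\le L-m$ satisfies $\dim\cD_{a+m}\le(1+\eps)\dim\cD_a$. Renumber so that $a=0$, and put $D=\dim\cD_0$. Choose a basis $\Omega_0$ of $\cD_0$ consisting of functionals $w\in\cF(R_0\cup I(w))$ with $I(w)\in\mathcal G$.

By (\ref{ia}), the map $f\mapsto(f\Phi_{i,u}|_{H_i})_u$ is injective on $V^*$. By (\ref{closure}), it sends $w\in\Omega_0$ into $(\cD_1|_{H_i})^r$ unless $i$ is a leak of $I(w)$. Summing the resulting dimension inequalities over $i\notin R_m$ gives
\begin{equation}\label{weight}
\wt_{R_m}(\cD_j)\ge\wt_{R_m}(\cD_1)\ge(m-O(\eps))D\qquad(1\le j\le m).
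\end{equation}

\noindent\textbf{3. Counting supports.}
For $1\le j\le m$, take $W(B)$ to be the union of the spaces $\cF(R_j\cup I)$ with $I\subseteq B$ and $I\in\mathcal G$. Its span lies in $\cD_j\cap\cF(R_m\cup B)$. By (\ref{weight}) and Lemma~\ref{shorten}, Lemma~\ref{local} applies. It gives a set $B^{(j)}$ and lists $E_J$, whose concatenation $\Omega_j$ spans $\cD_j$. Each $w\in E_J$ lies in $\cF(R_j\cup I(w))$ for some $I(w)\in\mathcal G$ with $I(w)\subseteq B^{(j)}\cup J$.

Put $R=R_m\cup B^{(1)}\cup\dots\cup B^{(m)}$, and give each member of each list the label $\tau(w)=I(w)\setminus R$. A member of $E_J$ then has its label inside $J$. By (\ref{closure}) and Lemma~\ref{local}, the pair $(w,i)$ is closed unless $i$ is a leak of $I(w)$. So Lemma~\ref{lift} applies with error parameter $z$. It shows that $\Omega_m$ has at least $(1-O(z))r^m$ distinct labels of size $m$.

Since $D\le|\Omega_m|\le(1+O(z))D$ and $D\le r^m$, both $D$ and $|\Omega_m|$ equal $(1+O(z))r^m$. Keep one member for each label of size $m$, and then pass to a maximal independent sublist. This deletes $O(z)r^m$ members, and each deletion lowers $\wt_R$ of the span by at most $m$. Replacing $R_m$ by $R$ in (\ref{weight}) costs at most $|R|l/r=O(z)r^m$. The remaining sublist has the stated properties.\qed
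\end{proof}

\subsection{A Lower Estimate for the Space of Maps}

\begin{proposition}\label{lower}
There is a $\gamma=\gamma(m)>0$ with the following property. Let $P\subseteq V$ have codimension at most $r^{m-1/2}$, and let $m\le t\le\sqrt r$. For a uniformly random $t$-set $S$,
\[
\E\dim\Hom_{[k]\setminus S}(P,V)\ge(1-O(r^{-\gamma}))\frac{m!}{m^m}\binom tm r^m .
\]
\end{proposition}

\begin{proof}
Take $z$, $R$, $\mathcal T$, $w_I$ and $\cD$ from Proposition~\ref{structure}. For $R'\subseteq[k]$, put
\[
Z(R')=\sum_{|J|<m}\cF(R'\cup J).
\]

\noindent\textbf{1. Two dimension bounds.}
Let $R'\supseteq R$ have size $O(\eta r)$, where $z\le\eta=o(1)$. Then $\wt_{R'}(\cD)\ge(m-O(\eta))r^m$. The codimension of $\cD$ in $V^*$ is $O(z)r^m$, so Lemma~\ref{shorten} gives, for an $x$-random $B$,
\begin{equation}\label{fullshort}
\E\dim\cF(R'\cup B)\le(x^m+O(\eta))r^m .
\end{equation}
Choose a basis of $Z(R')$ from the spaces that define it, and extend it by some of the $w_I$ to a basis of $Z(R')+\cD$. Counting supports gives $\wt_{R'}(\cD)\le ml-\dim Z(R')$. Hence
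\begin{equation}\label{smallZ}
\dim Z(R')=O(\eta)r^m .
\end{equation}

\noindent\textbf{2. New lists.}
Put $\eps_0=z$, $\eps_j=\eps_{j-1}^{1/(m+1)}$ and $\eps=\eps_m$, and define $\gamma$ by $\eps=r^{-\gamma}$. Start with $R_0=R$ and $\Omega_0=(w_I)_{I\in\mathcal T}$, where $w_I$ has label $I$.

Given $R_{j-1}$ of size $O(\eps_{j-1}r)$, enlarge it to $R'$ by Lemma~\ref{reduce}. By (\ref{fullshort}), Lemma~\ref{local} applies to $W(B)=\cF(R'\cup B)$ with parameter $\eps_j$. Let $R_j=R'\cup B_0$. Let $\Omega_j$ be the concatenation of the lists $E_J$, where members of $E_J$ have label $J$. Then $|\Omega_j|\le(1+O(\eps))r^m$, and the span of $\Omega_j$ contains $\cD$. We use these lists with the set $R_m$. A pair $(w,i)$ is closed unless $\tau(w)+i$ is one of the $O(r^{m+1/2})$ sets that were exceptional in these $m$ steps.

If $I\in\mathcal T$ is not a label in $\Omega_j$, then $w_I\in Z(R_j)$. By (\ref{smallZ}) and independence, this happens for only $O(\eps)r^m$ sets $I$. Comparing with $|\Omega_j|$, we see that all but $O(\eps)r^m$ members of $\Omega_j$ have a label of size $m$ that no other member shares. It follows that only $O(\eps)r^{m+1}$ pairs are not closed. So Lemma~\ref{lift} applies with $D=|\mathcal T|$.

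Let $\mathcal I$ be the family of $m$-sets $I$ that are disjoint from $R_m$ and label exactly one member $w_I^*$ of $\Omega_m$. Only $O(\eps)r^m$ of all $m$-sets meet $R_m$, so $|\mathcal I|\ge(1-O(\eps))r^m$. For $I\in\mathcal I$, Lemma~\ref{lift}(a) shows that the matrix
\[
M_I=\big(A_{I,\mathbf u}(w,w_I^*)\big)_{w\in\Omega_0,\ \mathbf u\in[r]^m}
\]
has rank at least $r^m-\Delta_I$, where $\sum_I\Delta_I=O(\eps)r^{2m}$.

\medskip\noindent\textbf{3. Independent products.}
For an $m$-set $I=\{i_1<\dots<i_m\}$, put $\Phi_{I,\mathbf u}=\Phi_{i_1,u_1}\cdots\Phi_{i_m,u_m}$. If $I\subseteq S$, its restriction to $P$ lies in $\Hom_{[k]\setminus S}(P,V)$. Let $P^\perp\subseteq V^*$ be the annihilator of $P$. For $I\in\mathcal I$ with $I\subseteq S$, call $w\in\Omega_0$ \emph{usable} if
\begin{enumerate}
\item[(i)] $\tau(w)\cup I$ contains no exceptional set, and
\item[(ii)] $w_I^*\notin Z'$, where $Z'=Z\big(R_m\cup\tau(w)\cup(S\setminus I)\big)+P^\perp$.
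\end{enumerate}
By (i), every pair met in expanding $w\Phi_{I,\mathbf u}$ is closed. Therefore
\[
w\Phi_{I,\mathbf u}=\sum_{w'\in\Omega_m}A_{I,\mathbf u}(w,w')\,w',
\]
and only labels inside $\tau(w)\cup I$ occur. Each such label other than $I$ misses an element of $I$, so the corresponding $w'$ lies in $Z'$. Likewise, $w\Phi_{I',\mathbf u}\in Z'$ for every other $m$-set $I'\subseteq S$.

Suppose that a combination $X=\sum_{I'\subseteq S}\sum_{\mathbf u}c_{I',\mathbf u}\Phi_{I',\mathbf u}$ vanishes on $P$. Then $wX\in P^\perp$. Reducing modulo $Z'$ and using (ii) gives $\sum_{\mathbf u}M_I(w,\mathbf u)c_{I,\mathbf u}=0$ for every usable $w$. These equations involve disjoint sets of coefficients for different $I$. If $U(I,S)$ counts the $w$ that are not usable, we obtain
\begin{equation}\label{products}
\dim\Hom_{[k]\setminus S}(P,V)\ge\sum_{I\in\mathcal I,\ I\subseteq S}\big(r^m-\Delta_I-U(I,S)\big).
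\end{equation}

\noindent\textbf{4. Averaging.}
The labels in $\Omega_0$ are distinct, so (i) fails for $O(r^{2m-1/2})$ pairs $(w,I)$.

To count failures of (ii), fix $w$ and a $(t-m)$-set in place of $S\setminus I$. Then $\dim Z'=O(\eps)r^m$ by (\ref{smallZ}). The length of $\Omega_m$ exceeds the dimension of its span by $O(\eps)r^m$. So $Z'$ contains only $O(\eps)r^m$ of the $w_I^*$. Conditioned on $I\subseteq S$, the set $S\setminus I$ has density at most $2$ with respect to a uniform $(t-m)$-set. Hence
\[
\sum_{I\in\mathcal I}\E[U(I,S)\mid I\subseteq S]=O(\eps)r^{2m}.
\]
The right side of (\ref{products}) therefore has mean at least $(1-O(\eps))r^{2m}\binom tm/\binom km$. Finally, $\binom km=(1+O(1/r))(mr)^m/m!$.\qed
\end{proof}

\subsection{Final Results}\label{final}

\begin{theorem}\label{main}
For every integer $m\ge1$ there is an $r_0(m)$ such that the following holds over every field. If $r\ge r_0(m)$ and $l\le r^m$, then every $\{k+r,k,l\}$ linear systematic-repair MSR code with independent repair subspaces satisfies
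\[
k\le(r+1)m .
\]
Without the independence assumption, $k\le(r+1)m+1$.
\end{theorem}

\begin{proof}
The second bound follows from the first by the reduction in Section 2.1. For $m=1$, the first follows from $k\le(l^2-1)/(r-1)$ \cite[Theorem 1]{HPX}.

Let $m\ge2$ and suppose $k>(r+1)m$. Conditions (\ref{ia}) survive the removal of indices, so we may assume $k=(r+1)m+1$. Put $\beta=\min(\gamma/2,1/(16m))$ and $t=\lfloor r^\beta\rfloor$. Apply Proposition~\ref{lower} to the subspace $P$ of Proposition~\ref{upper}. Comparing the two estimates gives
\[
1-O(r^{-\gamma})\le1-\frac{m-o(1)}t .
\]
This is false for large $r$, since $t\le r^{\gamma/2}$.\qed
\end{proof}

\begin{remark}
The codes of \cite{WTB} have independent repair subspaces, $l=r^m$ and $k=(r+1)m$. So for $r\ge r_0(m)$ and sufficiently large fields, $(r+1)m$ is the exact maximum for such codes. If the repair subspaces may depend on the helper, the maximum is $(r+1)m$ or $(r+1)m+1$.
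\end{remark}

\begin{theorem}\label{constant}
For fixed $m\ge1$ and $r\to\infty$, every $\{k+r,k,l\}$ linear systematic-repair MSR code with $k\ge mr$ satisfies
\[
l\ge\big(1-O(r^{-1/(5(m+1)^2)})\big)r^m .
\]
\end{theorem}

\begin{proof}
For $m=1$, use that $r$ divides $l$. Otherwise we may assume $l\le r^m$. Section 2.1 gives $mr-1$ subspaces satisfying (\ref{ia}), and Proposition~\ref{structure} then gives $l\ge|\mathcal T|$.\qed
\end{proof}

\subsection{Further Discussions}

Our argument does not settle the whole conjecture of \cite{AG}. Its error terms need $r$ to be large in terms of $m$. Also, between consecutive powers of $r$, Theorem~\ref{main} rounds $\log_rl$ upward. Two questions remain.

\begin{question}
Does Theorem~\ref{main} hold for all $r\ge2$? In particular, do two parity nodes and independent repair subspaces force $k\le3\log_2l$?
\end{question}

\begin{question}
For $l=r^m$ and large $r$, can helper-dependent repair attain $k=(r+1)m+1$?
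\end{question}

\section{CONCLUSION}

For $l=r^m$ and $r$ sufficiently large in terms of $m$, the longest linear systematic-repair MSR codes with independent repair subspaces have exactly $(r+1)m$ systematic nodes over large fields. Helper-dependent repair adds at most one node. The upper bounds hold over every field and use only the interference alignment conditions.

\section{APPENDIX}

We prove Lemma~\ref{delay}. Call a drop \emph{small} if it is at most $\sigma$, and \emph{large} if it is at least $1-\sigma$. A path is \emph{regular} if each of its drops is small or large. Note that $t^2\sigma=o(1)$, $K^2=o(t)$ and $K/r\le t/r\le\sigma$.

\medskip\noindent\textbf{1. Irregular paths.}
Pick a drop in $(\sigma,1-\sigma)$, and let $x\le m$ be the sum of the other drops. Let $b\in\{0,\dots,m\}$ be least with $x\le b+\sigma/2$. Then $\nu_t\ge m-1-b+\sigma/4$, so $\Lambda(\nu_t)\ge\sigma r^{m-b}/4$. For $b=m$ this uses $\Lambda\ge1$. By the minimality of $b$, the path has at least $b+1$ drops of size at least $\sigma/(2t)$. By (\ref{markov}), irregular paths contribute
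\[
O\big(r^{-m-1}\sigma^{-1}(t^2/\sigma)^{m+1}\big)=o(r^{-m})
\]
to $\E[1/\Lambda(\nu_t)]$.

\medskip\noindent\textbf{2. Regular paths with fewer than $m$ large drops.}
On a path that is regular so far, let $h$ be $m$ minus the number of large drops. The current slope $\nu$ satisfies
\[
h-(t+1)\sigma\le\nu\le h+(m+1)\sigma .
\]
If $h=0$, then $\nu<1$, so $\nu=0$ and the slope stays there.

Suppose $h\ge1$. Let $p$ be the conditional probability that the next drop $d$ is large, and let $q$ be the conditional mean of $d\cdot1_{d\le\sigma}$. By (\ref{drops}),
\begin{equation}\label{budget}
p+q\le(1+O(\sigma))\frac h{mr}.
\end{equation}
So the probability of a regular path with exactly $b<m$ large drops is at most
\[
(1+o(1))\binom tb\frac{m!}{(m-b)!\,(mr)^b}.
\]
On such a path, $\Lambda(\nu_t)\ge(1-o(1))r^{m-b}$. The term $b=m-1$ dominates, and these paths contribute at most
\[
\frac{m!}{(mr)^m}(m+o(1))\binom t{m-1}.
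\]

\noindent\textbf{3. Regular paths with $m$ large drops.}
Here $\Lambda(\nu_t)=1$, so we need the probability of these paths. Track a number $e\in[0,K]$ that starts at $e_0$. A small drop $d$ replaces $e$ by $\max(e-rd,0)$, and a large drop leaves it unchanged. Since drops are at most $1$, we have $\nu\ge h+e/r$ whenever $e>0$. In particular, if $h=1$ and $e>0$, a large drop would give a slope in $(0,1)$, which is impossible. Thus $p=0$ in that case.

Take binomial coefficients with negative upper entry to be zero. For $h\ge1$ and $u\ge0$, define
\[
Q_h(u)=\sum_{g\ge1}\frac1K\Big(1-\frac1K\Big)^{g-1}\binom{u-g}{h-1},\qquad\Psi_h(u,e)=\binom uh-eQ_h(u),
\]
and put $\Psi_0=1$. We have $0\le Q_h(u)\le\binom u{h-1}$ and
\[
Q_h(u+1)-Q_h(u)=\frac1K\left[\binom u{h-1}-Q_h(u)\right].
\]
Since $e\le K$, it follows that
\begin{equation}\label{first}
\Psi_h(u+1,e)-\Psi_h(u,e)\ge Q_h(u).
\end{equation}
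As $\Psi_h(0,e)=0$, this also shows $\Psi_h\ge0$. Pascal's rule gives
\begin{equation}\label{second}
\Psi_h(u+1,e)-\Psi_h(u,e)=\Psi_{h-1}(u,e)\qquad\text{if $h\ge2$ or $e=0$.}
\end{equation}

When $u$ deletions remain, assign the value $\frac{h!}{(mr)^h}\Psi_h(u,e)$ to a path that is regular so far. Assign $0$ to other paths. From a regular state with $h\ge1$ and $u+1$ deletions remaining, the expected next value is at most
\[
\frac{h!}{(mr)^h}\Big[\Psi_h(u,e)+rq\,Q_h(u)+\frac{mr}h\,p\,\Psi_{h-1}(u,e)\Big].
\]
By (\ref{budget}), $rq+\frac{mr}hp\le1+O(\sigma)$. Equation (\ref{second}) applies whenever $p>0$. Together with (\ref{first}), this bounds the bracket by $(1+O(\sigma))\Psi_h(u+1,e)$. The value is constant once $h=0$.

The final value is the indicator of a regular path with $m$ large drops. The probability of such a path is therefore at most
\[
(1+O(t\sigma))\frac{m!}{(mr)^m}\left[\binom tm-e_0Q_m(t)\right].
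\]
The weights defining $Q_m$ form a probability distribution on $g$ with mean $K$, so $Q_m(t)\ge\binom t{m-1}-K\binom t{m-2}$. Since $e_0\le K$, $K^2=o(t)$ and $t^2\sigma=o(1)$, the probability is at most
\[
\frac{m!}{(mr)^m}\left[\binom tm-(e_0-o(1))\binom t{m-1}\right].
\]
Adding the three contributions proves Lemma~\ref{delay}.\qed

\end{document}
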